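# A Short Proof of the Parallel Approximability of Smooth Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Serna and Xhafa that positive smooth 0/1 programs of fixed degree can be approximated in NC. Given a feasible smooth program of fixed degree $l$ in $n$ variables, with coefficients of any sign, we find a 0/1 vector that loses at most $\varepsilon n^l$ in the objective and violates each constraint by at most $\varepsilon n$, for any fixed $\varepsilon>0$. The algorithm lists all walks of constant length along the coefficient vectors of the instance, and rounds their endpoints by exhaustive search in short blocks. The proof needs no sampling of variables, expanders, linear programming or induction on the degree, and it quotes only Hoeffding's inequality. For polynomially many constraints, all packing or all covering, a supplementary argument using the Luby–Nisan algorithm lowers the violation to $n^\delta$, for any fixed $\delta>0$.

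## 1 Introduction

Smooth Integer Programming asks for the optimum of a degree-$l$ polynomial over the 0/1 solutions of a linear system, when the coefficients of degree $i$ are $O(n^{l-i})$. The case $l=2$ is Smooth Quadratic Programming. The problem is NP-hard, since it contains MAX CUT. Arora, Karger and Karpinski [4] showed that for fixed $l$ it can be approximated in polynomial time within $\varepsilon n^l$, if small violations of the constraints are allowed.

Serna and Xhafa [14] carried this result over to NC for *positive* instances, those with non-negative coefficients. Their proof samples variables by walks on an expander, tries all assignments to the sample, and lowers the degree repeatedly. It then solves a positive linear program by the method of Luby and Nisan [10], and rounds the solution by parallel lattice approximation [12]. Sampling, recursive degree reduction and linear programming also underlie the later treatments of Fotakis, Lampis and Paschos [8] and of Bernasconi et al. [6]. The greedy algorithms of [11, 16] avoid linear programming, but they are randomized and are not designed for an arbitrary system of side constraints.

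In this paper we take a more direct route. The objective and the constraints are controlled by polynomially many linear forms. If some form distinguishes the current point from an optimal solution, a step along that form brings us substantially closer to the solution. This can happen only a constant number of times, so we can try every sequence of steps in parallel. It remains to round the endpoints, which we do by exhaustive search in blocks of logarithmic length. This proves Theorem 1, with no assumption on signs. Theorem 2 then improves on the bound for the constraint violation that appears inside the proof in [14].

The individual ideas have precedents. The walk of Lemma 2 is the argument behind the regularity lemma of Trevisan, Tulsiani and Vadhan [15], in the form with clipping at each step used by Feldman [7]. Zhang [17] obtained covers by counting the possible runs of such a learning procedure. Alon, Lee and Shraibman [3] enumerated covers to approximate quadratic problems. Lemma 3 is randomized rounding [13] combined with the folklore device of searching short blocks. For Theorem 2 we anchor a linear program at an estimate, as in [4, 6], and round with limited independence, as in [2, 5, 12]. Our contribution is the observation that, for Theorem 1, the walk alone replaces both the sampling and the linear program, in every degree at once.

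As in the earlier work, the output need not be exactly feasible, and a multiplicative guarantee requires an optimum of order $n^l$. Exact feasibility is in general out of reach (Section 3.4). The P-completeness results of [14] are independent of its approximation theorem, and we do not revisit them.

## 2 Definitions

All data are rational, and $\mathbf 1$ is the all-ones vector. A **smooth degree-$l$ program** is

$$\text{minimize } p(x)\qquad\text{subject to } Wx\le d,\quad x\in\{0,1\}^n, \tag{1}$$

where $W$ is an $m\times n$ matrix with entries in $[-1,1]$, the polynomial $p$ has degree at most $l$, and each monomial of degree $i$ has a coefficient of absolute value at most $n^{l-i}$. Other constant bounds reduce to these by scaling. We assume that (1) is feasible and let $x^*$ be an optimal solution.

A **packing** system is $Wx\le d$ with $W\ge0$, and a **covering** system is $Wx\ge d$ with $W\ge 0$. Since (1) allows any signs, it includes both kinds of system, and it includes maximization.

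Theorems 4–6 of [14] are printed for minimizing a positive polynomial over a packing system, in which case $x=0$ is optimal. Their substance lies in the forms used in that paper's applications, maximization under packing and minimization under covering. We treat all of these. We read the error $\varepsilon n^2$ printed in Theorem 6 of [14] as $\varepsilon n^l$, the bound of [4].

We quote two results. The second is used only for Theorem 2.

**Fact 1** (Hoeffding [9]). *If $X$ is a sum of $b$ independent random variables, each ranging over an interval of length at most 1, then $\Pr[X-\mathbb EX>\eta b]\le e^{-2\eta^2b}$ for every $\eta>0$.*

**Fact 2** (Luby and Nisan [10]). *Fix $\eta>0$. Given a non-negative matrix $A$ and a positive vector $b$ for which $\max\{\mathbf 1\cdot x: Ax\le b,\ x\ge0\}$ is finite, one can find in NC a feasible $x$ whose value is at least $1-\eta$ times the maximum.*

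## 3 Smooth Integer Programming

**Theorem 1** *Fix $l\ge1$ and $\varepsilon>0$. Given a feasible smooth degree-$l$ program, we can find in NC a vector $y\in\{0,1\}^n$ such that*

$$p(y)\le p(x^*)+\varepsilon n^l\qquad\text{and}\qquad Wy\le d+\varepsilon n\mathbf 1 .$$

### 3.1 Reducing the Objective to Linear Forms

Share the coefficient of each monomial equally among the orderings of its variables. This gives

$$p(x)=p(0)+\sum_{i=1}^l n^{l-i}A_i(x,\dots,x),$$

where $A_i$ is a symmetric $i$-linear form with coefficients in $[-1,1]$. A *row* of $A_i$ is the vector of $n$ coefficients obtained by fixing the first $i-1$ indices.

Let $V\subseteq[-1,1]^n$ consist of the rows of $A_1,\dots,A_l$, the rows of $W$, the vector $\mathbf 1$, and the negatives of all these. Then $2\le|V|\le2(ln^{l-1}+m+1)$. Define the seminorm

$$\|x\|_V=\max_{v\in V}\,v\cdot x .$$

**Lemma 1** *For all $x,y\in[0,1]^n$ we have $|p(x)-p(y)|\le l^2n^{l-1}\|x-y\|_V$.*

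**Proof.** Change the arguments of $A_i$ from $x$ to $y$ one at a time. By symmetry, this expresses $A_i(x,\dots,x)-A_i(y,\dots,y)$ as a sum of $i$ terms $A_i(\xi_1,\dots,\xi_{i-1},x-y)$, with each $\xi_j\in\{x,y\}$. Each term is a combination, with weights in $[0,1]$, of $n^{i-1}$ numbers $v\cdot(x-y)$ with $v\in V$. The difference is therefore at most $in^{i-1}\|x-y\|_V$ in absolute value. Multiply by $n^{l-i}$ and sum over $i$. □

### 3.2 Listing the Candidates

Fix $\eta>0$ with $1/\eta$ an integer. A *step* from $z\in[0,1]^n$ along $v\in V$ leads to the point obtained from $z+\eta v$ by clipping every coordinate to $[0,1]$. Let $Z$ be the set of points reachable from $0$ in at most $\eta^{-2}$ steps. There are at most $(|V|+1)^{1/\eta^2}$ sequences of steps, each of constant length, so $Z$ can be listed in NC.

**Lemma 2** (**Walk Lemma**) *For every $x\in[0,1]^n$ there is $z\in Z$ with $\|x-z\|_V\le\eta n$.*

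**Proof.** Start at $z=0$. As long as some $v\in V$ has $v\cdot(x-z)>\eta n$, step along $v$ to a new point $z'$. Clipping moves no coordinate away from $x$, so

$$\|x-z'\|_2^2\le\|x-z\|_2^2-2\eta\,v\cdot(x-z)+\eta^2\|v\|_2^2<\|x-z\|_2^2-\eta^2n .$$

The squared distance is initially at most $n$, so the walk stops within $\eta^{-2}$ steps. □

### 3.3 Rounding

Put $s=\eta^{-2}\lceil\log_2|V|\rceil$, and note that $2^{2s}\le(2|V|)^{2/\eta^2}$ is polynomial in the input size.

**Lemma 3** (**Block Rounding**) *If $n\ge s$, then given $z\in[0,1]^n$ we can find in NC a vector $y\in\{0,1\}^n$ with $\|y-z\|_V\le\eta n$.*

**Proof.** Split the coordinates into blocks of sizes between $s$ and $2s$. Every block $B$ has a 0/1 assignment such that

$$\sum_{j\in B}v_j(y_j-z_j)\le\eta|B|\qquad\text{for all }v\in V. \tag{2}$$

Indeed, set $y_j=1$ independently with probability $z_j$. By Fact 1, each inequality fails with probability at most $e^{-2\eta^2s}<1/|V|$. We find such an assignment by testing all of the at most $2^{2s}$ possibilities, for all blocks in parallel. Summing (2) over the blocks gives the claim. □

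**Proof of Theorem 1.** Choose $\eta\le\varepsilon/(2l^2)$. If $n<s$, test all $2^n$ vectors. Otherwise round every point of $Z$ by Lemma 3. Among the resulting vectors that satisfy $Wy\le d+\varepsilon n\mathbf 1$, output one of least objective value.

By Lemmas 2 and 3, one of the rounded vectors has $\|y-x^*\|_V\le2\eta n$. It passes the test because $V$ contains the rows of $W$. By Lemma 1, it satisfies $p(y)\le p(x^*)+\varepsilon n^l$. □

### 3.4 Extensions

Theorem 1 contains the bounds on the objective stated in Theorems 4–6 of [14]. The proof given there also bounds the violation of polynomially many constraints by $O(\sqrt{n\log n})$. We obtain a smaller violation from the same set $Z$, at the cost of one packing linear program per point.

**Theorem 2** *Fix $l,c\ge1$, $\varepsilon>0$ and a rational $\delta\in(0,1)$. Given a feasible smooth degree-$l$ program with $m\le n^c$ constraints, all packing or all covering, we can find in NC a vector $y\in\{0,1\}^n$ with $p(y)\le p(x^*)+\varepsilon n^l$ such that, for every $i$,*

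- *$(Wy)_i\le\max(d_i,n^\delta)$, for a packing system $Wx\le d$;*
- *$(Wy)_i\ge d_i-n^\delta$, for a covering system $Wx\ge d$.*

**Proof.** Choose $\eta\le\varepsilon/(8l^2)$. We may assume that $n$ exceeds a suitable constant. Consider first a packing system, and put $D_i=\max(d_i,\lfloor n^\delta\rfloor)$. We list 0/1 solutions of $Wy\le D$ so that every 0/1 solution $x^\circ$ of $Wx\le d$ is within $8\eta n$ of a listed vector in $\|\cdot\|_V$. By Lemma 1 with $x^\circ=x^*$, it then suffices to output the best vector of the list.

*Fractional solution.* For each $z\in Z$, apply Fact 2 to

$$\begin{array}{ll}\text{maximize}&\mathbf 1\cdot x\\ \text{subject to}&Wx\le D,\quad 0\le x\le\mathbf 1,\\ &(\mathbf 1+v)\cdot x\le(\mathbf 1+v)\cdot z+2\eta n\quad\text{for all }v\in V.\end{array}$$

Suppose that $\|x^\circ-z\|_V\le\eta n$, which holds for some $z$ by Lemma 2. Since $\mathbf 1\in V$, the vector $x^\circ$ is feasible for this program. Hence the computed solution $x$ satisfies

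$$\mathbf 1\cdot x\ge\mathbf 1\cdot x^\circ-\eta n\qquad\text{and}\qquad(\mathbf 1+v)\cdot x\le(\mathbf 1+v)\cdot x^\circ+4\eta n\quad(v\in V).$$

Subtracting gives $\|x-x^\circ\|_V\le5\eta n$.

*Integer solution.* Take a prime $q$ with $n<q\le2n$, and put $\mu_j=\lfloor q(1-\eta)x_j\rfloor/q$. Let $k$ be an even constant, and let $h$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_q=\{0,\dots,q-1\}$. Set $y_j=1$ if $h(j)<q\mu_j$, and $y_j=0$ otherwise. By interpolation, the $y_j$ are $k$-wise independent with means $\mu_j$.

For $u\in[-1,1]^n$ and $\sigma\ge\max(1,\sum_j|u_j|\mu_j)$, we have

$$\mathbb E\big[(u\cdot(y-\mu))^k\big]\le k^k\sigma^{k/2}.$$

To see this, expand the power and group the terms by the partition of the $k$ factors into classes with equal indices. There are at most $k^k$ partitions, and one with a singleton class contributes zero. Any other has at most $k/2$ classes, and a class of size $a\ge2$ contributes a factor of at most $\sum_j\mathbb E|u_j(y_j-\mu_j)|^a\le\sigma$. Markov's inequality now gives

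$$\Pr\big[\,|u\cdot(y-\mu)|>\eta\sigma\,\big]\le(k/\eta)^k\sigma^{-k/2}.$$

Apply this to row $i$ of $W$ with $\sigma=D_i$, and to each $v\in V$ with $\sigma=n$. There are $n^{O(1)}$ events, and each has $\sigma\ge\lfloor n^\delta\rfloor$. So for a large enough constant $k$ and large $n$, some $h$ avoids them all. For this $h$,

$$Wy\le W\mu+\eta D\le D,\qquad \|y-x\|_V\le\eta n+\|\mu-x\|_1\le2\eta n+1\le3\eta n,$$

and thus $\|y-x^\circ\|_V\le8\eta n$. We try all $q^k$ polynomials for every $z$ in parallel, and list the vectors with $Wy\le D$.

*Covering systems.* The map $x\mapsto\mathbf 1-x$ preserves distances and turns $Wx\ge d$ into the packing system $Wx\le W\mathbf 1-d$, whose right-hand side is non-negative by feasibility. Build the list for this system with the same $V$, complement its members, and output the best one. Every complemented vector satisfies $Wy\ge d-n^\delta\mathbf 1$. □

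Serna and Xhafa pass to a multiplicative guarantee, their Theorem 7, by using a lower bound on the optimum. We state that bound as a hypothesis. For positive minimization it holds, for instance, whenever the constant term is of order $n^l$.

**Corollary 1** *Fix $\gamma>0$. On instances with $|p(x^*)|\ge\gamma n^l$, Theorems 1 and 2 hold with error $\varepsilon|p(x^*)|$ in the objective. For such instances the output is exactly feasible, and we have an NC Approximation Scheme in the strict sense, if there are no constraints or if there are at most $n^c$ packing constraints with all $d_i\ge n^\delta$.*

**Proof.** Replace $\varepsilon$ by $\varepsilon\gamma$. □

Exact feasibility cannot be required in general unless P=NP. Maximizing $n\sum_jx_j$ subject to $x_i+x_j\le1$ on the edges of a cubic graph is a positive smooth program with $l=2$ and optimum at least $n^2/4$. Feasible solutions within $\varepsilon n^2$ of the optimum would give an approximation scheme for independent sets in cubic graphs, a problem that is APX-hard [1].

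## 4 Applications

In [14] combinatorial problems are first rewritten as positive programs, with extra variables and constraints. Since Theorem 1 allows any signs, we can use the usual unconstrained formulations.

For MAX CUT and MAX DICUT on simple graphs and digraphs, we maximize respectively

$$\sum_{\{i,j\}\in E}(x_i+x_j-2x_ix_j)\qquad\text{and}\qquad\sum_{(i,j)\in E}x_i(1-x_j).$$

Both are smooth of degree 2 after division by a constant. A random assignment shows that the optimum is at least $|E|/4$.

For MAX-$k$-SAT with distinct clauses of $k$ literals each, we sum the multilinear polynomials that indicate satisfaction of the clauses. A monomial of degree $i$ receives contributions from $O(n^{k-i})$ clauses, each of size $O(1)$. The sum is therefore smooth of degree $k$ after division by a constant, and its maximum is at least half the number of clauses. Corollary 1 now recovers the following results of [14].

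**Corollary 2** *There are NC Approximation Schemes for MAX CUT and MAX DICUT on instances with $\Omega(n^2)$ edges and, for fixed $k$, for MAX-$k$-SAT on instances with $\Omega(n^k)$ distinct clauses.*

## Open Questions

The only iterative solver used in this paper is the one in Theorem 2. Can the violation $n^\delta$ be reached by direct enumeration, as in Theorem 1, without solving a positive linear program?
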